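# Estimating individual treatment effect: a short proof of the generalization bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Many methods for learning individual treatment effects (ITE) from observational data rest on a theorem of Shalit, Johansson and Sontag. It bounds the error of an effect estimate by the prediction losses on the treated and control groups, plus a distance between the groups in a learned representation. We prove the theorem, with its original hypotheses and constants, in one chain of two inequalities. The proof works inside a single treatment group, where only one outcome is unobserved. The resulting bound is the same for both groups, so it holds for the population. No auxiliary lemma is needed, and the treatment proportions never appear. The same chain bounds the error in each group and doubles the noise correction. An example shows that the resulting constants are sharp.

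## 1 Introduction

A hospital that wants to know which of two drugs suits a patient often has only its own records to go on. The records show each patient's response to one drug, and the patients who received the first drug may differ systematically from those who received the second. A model can therefore fit the records well and still misjudge the difference between the drugs.

Shalit et al. (2017) quantified this risk. They consider models that map the features $x$ to a representation $\Phi(x)$, and predict both potential outcomes $Y_0,Y_1$ from it. Their main theorem controls the squared error of the estimated effect by two supervised losses and an Integral Probability Metric (IPM) between the treated and control representations. It is the basis of their Counterfactual Regression algorithm.

The proofs we know of compute with the proportions of treated and control units. They expand losses as weighted sums over the groups, bound the unobserved terms, and collect the weights, which cancel in the final bound.

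Our contribution is a proof without this computation. *We condition on the treatment received, and keep the two outcomes together.* Among the treated, the loss for $Y_1$ is already a factual loss, and the loss for $Y_0$ is within one IPM term of a factual loss. Among the controls the roles are exchanged and the total is the same. There is then nothing to combine.

The earlier proofs are elementary too, and we use no new inequality. What we remove is their main technical lemma and the weighted decompositions around it.

## 2 Related work

The original proof (Shalit et al., 2017) uses three lemmas. One decomposes the factual and counterfactual losses as mixtures. Another, their Lemma 1, bounds the counterfactual loss by an oppositely weighted mixture of factual losses plus an IPM. The third is an integrated bias–variance decomposition. From that proof we keep three standard facts: bias–variance, the inequality $(a-b)^2\le 2a^2+2b^2$, and the use of the loss as a test function in the IPM. The last idea goes back to domain adaptation (Ben-David et al., 2007; Mansour et al., 2009). Weighted counterfactual lemmas remain in use in recent extensions (Nguyen et al., 2026; Xie and Huang, 2026). Our argument does not need one.

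The simplest earlier route we know is that of Johansson et al. (2018, Proposition 1 and Lemma 1) and Johansson et al. (2022, Section 4). They bound the effect error by the population risks of the two outcome predictors, and then solve a separate domain adaptation problem for each. Csillag et al. (2024) follow the same plan with a $\chi^2$ divergence. These papers also cover re-weighting and finite samples, which we do not. Our proof differs in splitting the problem by group instead of by outcome. Section 4 compares the two.

Closest to our starting point is Lemma 2 of Nagalapatti et al. (2025). In a model with post-treatment covariates, they bound the effect error within a group by twice the sum of that group's factual and counterfactual errors. Up to the noise terms, this is the first inequality in (2) below. They go on to control the error using a simulator. The observation we add is that one IPM comparison turns such a bound into one that does not depend on the group, and that this is the whole theorem.

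## 3 Estimating ITE: Bounds within a group

### 3.1 Problem setup

Let $(X,T,Y_0,Y_1)$ be jointly distributed, with features $X\in\mathcal X$, treatment $T\in\{0,1\}$ and real potential outcomes. Assume $0<P(T=1)<1$. Write $\mathbb E_s$ for expectation given $T=s$. Functions of $x$ inside an expectation are evaluated at $X$.

Fix a representation $\Phi:\mathcal X\to\mathcal R$ and a hypothesis $h:\mathcal R\times\{0,1\}\to\mathbb R$, and put

$$f_t(x)=h(\Phi(x),t),\qquad m_t(x)=\mathbb E[Y_t\mid X=x],\qquad v_t(x)=\operatorname{Var}(Y_t\mid X=x).$$

The following definitions are those of Shalit et al. (2017), written as expectations.

**Definition 1.** The per-unit loss is $\ell_t(x)=\mathbb E[(Y_t-f_t(x))^2\mid X=x]$. The factual, counterfactual, control and treated losses are

$$\epsilon_F=\mathbb E\,\ell_T,\qquad \epsilon_{CF}=\mathbb E\,\ell_{1-T},\qquad \epsilon_F^{t=0}=\mathbb E_0\,\ell_0,\qquad \epsilon_F^{t=1}=\mathbb E_1\,\ell_1 .$$

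**Definition 2.** The treatment effect is $\tau=m_1-m_0$, and its estimate is $\hat\tau=f_1-f_0$. The PEHE loss (Hill, 2011) is $\epsilon_{\rm PEHE}=\mathbb E(\hat\tau-\tau)^2$.

**Definition 3.** The noise term is

$$\sigma_Y^2=\min_{s,t\in\{0,1\}}\mathbb E\big[v_t\,\mathbf 1\{T=s\}\big].$$

**Definition 4.** Let $p_\Phi^{t=s}$ be the law of $\Phi(X)$ given $T=s$. For a family $\mathrm G$ of real functions on $\mathcal R$, integrable under both laws, the IPM (Müller, 1997) is

$$\mathrm{IPM}_{\mathrm G}(p_\Phi^{t=1},p_\Phi^{t=0})=\sup_{g\in\mathrm G}\big|\mathbb E_1\,g(\Phi(X))-\mathbb E_0\,g(\Phi(X))\big| .$$

**Assumption 1.** There are $B_\Phi>0$ and $g_0,g_1\in\mathrm G$ such that $\ell_t=B_\Phi\,g_t\circ\Phi$ for $t=0,1$.

Shalit et al. assume that $\Phi$ has an inverse $\Psi$ and that $\ell_t\circ\Psi/B_\Phi\in\mathrm G$. This gives Assumption 1 with $g_t=\ell_t\circ\Psi/B_\Phi$. They also assume that $\Phi$ is smooth and that strong ignorability holds. Ignorability is what allows the factual losses to be estimated from observed outcomes, but the inequalities below need neither condition.

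We abbreviate

$$\Delta=B_\Phi\,\mathrm{IPM}_{\mathrm G}(p_\Phi^{t=1},p_\Phi^{t=0}).$$

### 3.2 Bounds

We state the theorem, followed by two refinements that come with its proof. The proofs are in Appendix A.

**Theorem 1** (Shalit et al., 2017, Theorem 1). *Under Assumption 1,*

$$\epsilon_{\rm PEHE}\;\le\;2\big(\epsilon_{CF}+\epsilon_F-2\sigma_Y^2\big)\;\le\;2\big(\epsilon_F^{t=0}+\epsilon_F^{t=1}+\Delta-2\sigma_Y^2\big).\tag{1}$$

The proof consists of checking that, in either group $s$,

$$\tfrac12\,\mathbb E_s(\hat\tau-\tau)^2+\mathbb E_s[v_0+v_1]\;\le\;\mathbb E_s[\ell_s+\ell_{1-s}]\;\le\;\epsilon_F^{t=0}+\epsilon_F^{t=1}+\Delta .\tag{2}$$

The first inequality holds unit by unit. The second moves $\ell_{1-s}$ to the group in which it is factual, at cost $\Delta$. The right side does not depend on $s$, so it survives averaging over the groups unchanged.

**Corollary 1.** *Under Assumption 1:*

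*(a) For each group $s\in\{0,1\}$,*

$$\mathbb E_s(\hat\tau-\tau)^2\le 2\big(\epsilon_F^{t=0}+\epsilon_F^{t=1}+\Delta-\mathbb E_s[v_0+v_1]\big).$$

*(b) Both inequalities in (1) hold with $2\sigma_Y^2$ replaced by $\mathbb E[v_0+v_1]$, and also with $2\sigma_Y^2$ replaced by $4\sigma_Y^2$.*

By part (a), the guarantee covers the treated group on its own, however small a share of the population it is.

## 4 Comparison with earlier proofs

The proofs of Theorem 1 all concern the four numbers $\mathbb E_s\ell_t$ in Table 1.

| | Loss $\ell_0$ | Loss $\ell_1$ | Row sum |
|---|---|---|---|
| Controls | $=\epsilon_F^{t=0}$ | $\le\epsilon_F^{t=1}+\Delta$ | $\le\epsilon_F^{t=0}+\epsilon_F^{t=1}+\Delta$ |
| Treated | $\le\epsilon_F^{t=0}+\Delta$ | $=\epsilon_F^{t=1}$ | $\le\epsilon_F^{t=0}+\epsilon_F^{t=1}+\Delta$ |

*Table 1. Expected losses by group and outcome.*

Let $u=P(T=1)$. The original proof reads the table along its *diagonals*. It establishes

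$$\epsilon_F=(1-u)\,\epsilon_F^{t=0}+u\,\epsilon_F^{t=1},\qquad \epsilon_{CF}\le u\,\epsilon_F^{t=0}+(1-u)\,\epsilon_F^{t=1}+\Delta,$$

and adds the two.

The outcome-by-outcome route reads the *columns*. In its shortest form for Theorem 1, it regroups $\epsilon_F+\epsilon_{CF}$ as $\mathbb E\ell_0+\mathbb E\ell_1$, expands each term as a mixture, derives

$$\mathbb E\ell_0\le\epsilon_F^{t=0}+u\,\Delta,\qquad \mathbb E\ell_1\le\epsilon_F^{t=1}+(1-u)\,\Delta,$$

and adds the two. One can simplify by dropping the weights, as in Johansson (2018, Eq. (4)), but the sum then contains $2\Delta$ where the theorem has $\Delta$. Proposition 1(c) below shows that column bounds of this form cannot avoid that loss unless they depend on $u$.

Our proof reads one *row*. It needs neither the weights nor the regrouping, and it keeps the constant. Each inequality of the theorem then comes from a single estimate: a square is nonnegative, and a member of $\mathrm G$ does not exceed the supremum over $\mathrm G$.

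## 5 Tightness

The shorter argument loses nothing in the constants.

**Proposition 1.** *The following hold even when strong ignorability is imposed, $\Phi$ is the identity, and the IPM is the Wasserstein distance.*

*(a) In the last expression of (1), none of the coefficients of $\epsilon_F^{t=0}$, $\epsilon_F^{t=1}$ and $\Delta$ can be replaced by a smaller absolute constant while the others are kept.*

*(b) Corollary 1(a) can hold with equality when $\Delta$ and the noise are both positive. The constant $4$ in Corollary 1(b) cannot be increased.*

*(c) For either $t$, if $\mathbb E\ell_t\le\mathbb E_t\ell_t+\kappa\Delta$ holds in every instance with an absolute constant $\kappa$, then $\kappa\ge1$.*

## 6 Conclusion

The generalization bound of Shalit, Johansson and Sontag already holds inside each treatment group, and it is easiest to prove there. The population statement follows by taking an expectation. Since $\mathrm G$ is arbitrary, any valid evaluation of $B_\Phi$ for the Wasserstein distance or the Maximum Mean Discrepancy can be substituted as before. The argument does not address how to estimate $B_\Phi$ from data.

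## A Proofs

### A.1 The general bound

**Proof of Theorem 1.** Fix $s\in\{0,1\}$. We check

$$\tfrac12\,\mathbb E_s(\hat\tau-\tau)^2+\mathbb E_s[v_0+v_1]\;\overset{\rm(i)}{\le}\;\mathbb E_s[\ell_s+\ell_{1-s}]\;\overset{\rm(ii)}{\le}\;\mathbb E_s\ell_s+\mathbb E_{1-s}\ell_{1-s}+\Delta .$$

Inequality (i) holds pointwise. With $b_t=f_t-m_t$, mean squared error is squared bias plus variance, $\ell_t=b_t^2+v_t$, and $\frac12(\hat\tau-\tau)^2=\frac12(b_1-b_0)^2\le b_0^2+b_1^2$.

Inequality (ii) is Definition 4 applied to $g_{1-s}\in\mathrm G$, since $\ell_{1-s}=B_\Phi\,g_{1-s}\circ\Phi$.

For either $s$ the right side equals $\epsilon_F^{t=0}+\epsilon_F^{t=1}+\Delta$, which proves (2). Put $s=T$ and take expectations:

$$\tfrac12\,\epsilon_{\rm PEHE}+\mathbb E[v_0+v_1]\;\le\;\epsilon_F+\epsilon_{CF}\;\le\;\epsilon_F^{t=0}+\epsilon_F^{t=1}+\Delta .\tag{3}$$

Since $\mathbb E v_t\ge\sigma_Y^2$ by Definition 3, this gives (1). ∎

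**Proof of Corollary 1.** Part (a) is (2) rearranged, and the first claim of (b) is (3) rearranged. The four numbers in Definition 3 sum to $\mathbb E[v_0+v_1]$, which is therefore at least $4\sigma_Y^2$. ∎

*Remark on integrability.* Definition 4 and Assumption 1 make every expectation above finite. One may instead define the IPM through $\int g\,(p-q)$ for densities $p,q$, without asking that $g$ be integrable under each. Then (2) and (3) still hold in $[0,\infty]$. Indeed, (i) is pointwise, and if the right side of (ii) is finite, we obtain (ii) by integrating $gp=gq+g(p-q)$.

### A.2 The family of 1-Lipschitz functions

**Proof of Proposition 1.** Fix $u\in(0,1)$, $\theta\in[0,1)$ and $c\ge0$. Let $P(T=1)=u$. On $\mathcal X=[0,1]$, give the treated the density $1+\theta(2x-1)$ and the controls the density $1-\theta(2x-1)$. Let $Y_0=Y_1=cZ$, with $Z$ standard normal and independent of $(X,T)$. Both densities are positive, so strong ignorability holds.

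Take $\Phi(x)=x$ and $f_1(x)=-f_0(x)=\sqrt x$, and let $\mathrm G$ be the 1-Lipschitz functions. Then

$$v_t=c^2,\qquad \ell_t(x)=x+c^2,\qquad (\hat\tau(x)-\tau(x))^2=4x,$$

and Assumption 1 holds with $B_\Phi=1$. For $g\in\mathrm G$,

$$|\mathbb E_1g-\mathbb E_0g|=2\theta\left|\int_0^1\big(g(x)-g(\tfrac12)\big)(2x-1)\,dx\right|\le4\theta\int_0^1(x-\tfrac12)^2\,dx=\frac\theta3,$$

with equality for $g(x)=x$. Hence $\Delta=\theta/3$, $\mathbb E_1X=(1+\Delta)/2$ and $\mathbb E_0X=(1-\Delta)/2$. It follows that

$$\epsilon_F^{t=0}+\epsilon_F^{t=1}=1+2c^2,\qquad \epsilon_{\rm PEHE}=2+2(2u-1)\Delta,\qquad \sigma_Y^2=c^2\min\{u,1-u\}.$$

(a) Take $c=0$ and $\theta>0$. The last expression of (1) equals $2+2\Delta$, and $\epsilon_F^{t=0}$, $\epsilon_F^{t=1}$ and $\Delta$ are positive and independent of $u$. As $u\to1$ we have $\epsilon_{\rm PEHE}\to2+2\Delta$. Lowering any one coefficient therefore makes the bound false for $u$ near $1$.

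(b) For $s=1$, both sides of Corollary 1(a) equal $2+2\Delta$, for all $\theta$ and $c$. Now take $\theta=0$, $u=\frac12$ and $c>0$. With $k\sigma_Y^2$ in place of $2\sigma_Y^2$, the bound reads $2\le2+(4-k)c^2$, which forces $k\le4$.

(c) Take $\theta>0$. Then $\mathbb E\ell_0-\mathbb E_0\ell_0=u(\mathbb E_1X-\mathbb E_0X)=u\Delta$, so $\kappa\ge u$ for every $u<1$. Exchanging the treatment labels gives the claim for $t=1$. ∎
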